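# Shape sensitivity of optimal control for the Stokes problem through the normal equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider unconstrained distributed control of the steady Stokes system with a quadratic tracking cost, on a bounded open set deformed by a $C^2$ vector field. We give a short proof of the theorem of Abdelbari, Nachi, Sokolowski and Szulc on the existence of the Piola material derivatives of the optimal state and adjoint state. The transported optimality system is solved by a formula in which only positive definite operators are inverted. Strong differentiability, for every desired state in $L^2$, is read off from this formula. The linearized equations and the volume form of the shape gradient printed by those authors lack pressure terms; we give counterexamples and prove the corrected formulae. For a desired state in $H^1$, the shape gradient is obtained without a second adjoint system. Its boundary form follows for a Lipschitz domain, an open control region with fixed interface, and $H^2$ solutions.

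**Keywords:** Stokes equation, optimal control, normal equation, Piola transformation, material derivative, shape gradient

## 1. Introduction

The dependence of boundary value problems on their domain is treated in the monographs of Sokołowski and Zolésio (1992) and Henrot and Pierre (2005). The usual method is to transport the problem to a fixed domain and to apply an implicit function theorem. For incompressible flows, see Bello et al. (1997), and Moubachir and Zolésio (2006) and Cohen, Schwab and Zech (2018) for the use of the Piola transformation. Other methods differentiate the cost without differentiating the state, see Kasumba and Kunisch (2011), Laurain and Sturm (2016), and Kovtunenko and Ohtsuka (2018). Kalise, Kunisch and Sturm (2018) treat in this way the optimal value of a parabolic control problem.

The closest work to ours is Abdelbari, Nachi, Sokolowski and Szulc (2020), cited below as [ANSS]. Its main result, Theorem 2, states that the solution of the Stokes optimality system has weak Piola material derivatives, characterized by a linearized system. Its Theorems 3 and 4 then give the shape gradient of the optimal cost. The proof in [ANSS], the only one known to us, uses a weak implicit function theorem. It requires a Lipschitz estimate for the solutions and an isomorphism property of the coupled operator. One can shorten it by using the ordinary implicit function theorem, but the isomorphism property must still be proved. Since the coupled form is not coercive in general, this is usually done by the Fredholm alternative or by an inf-sup estimate, such as that of Gaspoz et al. (2020).

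In this paper we solve the coupled system instead of estimating it. The control satisfies the normal equation of a regularized least squares problem, and the operator of that equation is visibly positive definite. The resulting formula gives existence, uniqueness and differentiability at once. The proof needs no implicit function theorem, Lipschitz estimate, compactness, inf-sup condition or boundary regularity. The normal equation itself is classical, see Lions (1971) and Tröltzsch (2010), and so are the two lemmas on changes of variables, which we prove for completeness. Our contribution is to reduce the theorem to these facts.

We prove the existence statement of [ANSS] with a stronger conclusion and fewer assumptions. However, the equations [ANSS, (4.20), (4.21), (6.40)] cannot be proved as printed, because terms involving the pressures are missing. We prove them with these terms restored, and Remarks 2 and 3 show that a correction is necessary. The boundary formula [ANSS, (6.41)] is recovered unchanged.

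The paper is arranged as follows. Section 2 sets up the control problem, and Section 3 transports it to the reference domain. The main theorem is proved in Section 4. The volume and boundary expressions of the shape gradient are deduced in Section 5.

## 2. Optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open set with boundary $\Gamma$. Let $\omega\subset\Omega$ be measurable, with characteristic function $\chi$. Fix $\mu,\alpha>0$ and put $\beta=1/\alpha$. Since the domain will move, the desired state $u_d\in L^2(\mathbb R^d)$ is given on the whole space.

We use the same symbols for spaces of scalar, vector and matrix functions, and the domain is $\Omega$ unless indicated. We write $Dv=(\partial_jv_i)_{ij}$. The bracket $(\cdot,\cdot)$ denotes both the product of $L^2$ and the duality between $H^{-1}$ and $H^1_0$. Set
$$
V=V(\Omega):=\{v\in H^1_0(\Omega):\operatorname{div}v=0\},\qquad a(y,v):=\mu(Dy,Dv).
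$$

A control $z\in L^2(\omega)$, extended by zero, determines the state $u\in V$ by $a(u,v)=(z,v)$ for all $v\in V$. We minimize $\frac12\|u-u_d\|_{L^2}^2+\frac\alpha2\|z\|_{L^2}^2$. The optimality system is to find $(u,w)\in V\times V$ such that
$$
a(u,v)=-\beta(\chi w,v),\qquad a(w,v)=(u-u_d,v)\qquad\forall v\in V, \tag{2.1}
$$
and the optimal control is then $z=-\beta\chi w$. Indeed, an increment $h$ of this control, with state increment $y$, changes the cost by $\frac12\|y\|_{L^2}^2+\frac\alpha2\|h\|_{L^2}^2$, because $(u-u_d,y)=a(w,y)=(h,w)=-\alpha(z,h)$. The unique solvability of (2.1) will be part of Theorem 1.

For test fields $\varphi\in H^1_0$ that need not be divergence free, define the residuals
$$
r_1(\varphi):=a(u,\varphi)+\beta(\chi w,\varphi),\qquad r_2(\varphi):=a(w,\varphi)-(u-u_d,\varphi). \tag{2.2}
$$
These are the pressure terms. On a bounded Lipschitz domain, every element of $H^{-1}$ that vanishes on $V$ is the gradient of an $L^2$ function (de Rham's theorem, see Girault and Raviart, 1986, Chapter I). In that case there are $p,q\in L^2$ with
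$$
r_1(\varphi)=(p,\operatorname{div}\varphi),\qquad r_2(\varphi)=(q,\operatorname{div}\varphi). \tag{2.3}
$$
We use (2.3) only for the boundary formula of Theorem 3.

## 3. Shape perturbation of the optimality system

### 3.1. The system in the perturbed domains

Let $\zeta\in C^2(\mathbb R^d;\mathbb R^d)$. Only its values near $\overline\Omega$ matter, so we assume that it has compact support. Choose $\varepsilon>0$ with $\varepsilon\|D\zeta\|_\infty<1$. For $t\in I:=[-\varepsilon,\varepsilon]$, the map $T_t(x)=x+t\zeta(x)$ is a $C^2$ diffeomorphism of $\mathbb R^d$.

Put $\Omega_t=T_t(\Omega)$ and $\omega_t=T_t(\omega)$. The *perturbed optimality system* is (2.1) posed on $(\Omega_t,\omega_t)$. We denote its unknowns by $(u_t,w_t)$, so that the optimal cost is
$$
\mathcal J(\Omega_t)=\frac12\int_{\Omega_t}|u_t-u_d|^2+\frac\beta2\int_{\omega_t}|w_t|^2 .
$$

### 3.2. Transport to the reference domain

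Suppressing the dependence on $t$, we set
$$
M=\mathbb I+tD\zeta,\qquad g=\det M,\qquad Q=g^{-1}M,\qquad H=g^{-1}M^TM .
$$
Let $C^1_b$ be the Banach algebra of $C^1$ matrix functions that are bounded together with their first derivatives. Its elements act by multiplication on $H^1_0$, $L^2$ and $H^{-1}$. The matrix $M$ is affine in $t$ and invertible in $C_b^1$. Hence $M$, $Q$, $H$ and their inverses are smooth functions of $t$ with values in $C^1_b$.

The matrix $H$ is symmetric and uniformly positive definite. At $t=0$ we have $Q=H=\mathbb I$, $g'=\operatorname{div}\zeta$, and
$$
K:=Q'(0)=D\zeta-(\operatorname{div}\zeta)\mathbb I,\qquad E:=H'(0)=D\zeta+K^T. \tag{3.4}
$$

Define $P_tv:=(Qv)\circ T_t^{-1}$. Its inverse, $v_t\mapsto gM^{-1}(v_t\circ T_t)$, is the Piola transformation of [ANSS].

**Lemma 1.** *For $t\in I$, the map $P_t$ is an isomorphism of $V(\Omega)$ onto $V(\Omega_t)$.*

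*Proof.* Multiplication by $Q$ is an automorphism of $H^1_0(\Omega)$, and composition with $T_t^{-1}$ is an isomorphism of $H^1_0(\Omega)$ onto $H^1_0(\Omega_t)$. For scalar $\psi\in C^1_c(\Omega_t)$,
$$
\int_{\Omega_t}P_tv\cdot\nabla\psi=\int_\Omega Mv\cdot(\nabla\psi\circ T_t)=\int_\Omega v\cdot\nabla(\psi\circ T_t).
$$
As $\psi\circ T_t$ ranges over $C^1_c(\Omega)$, the field $P_tv$ is divergence free if and only if $v$ is. ∎

Write $u_t=P_tu^t$ and $w_t=P_tw^t$, and take the test functions in the form $P_tv$ as well. We have $D(P_tv)\circ T_t=D(Qv)M^{-1}$ and $gM^{-1}M^{-T}=H^{-1}$. By Lemma 1 and a change of variables, the perturbed optimality system is therefore equivalent to
$$
a_t(u^t,v)=-\beta(\chi Hw^t,v),\qquad a_t(w^t,v)=(Hu^t-f_t,v)\qquad\forall v\in V, \tag{3.5}
$$
where
$$
a_t(y,v):=\mu\big(D(Qy)H^{-1},D(Qv)\big),\qquad f_t:=M^T(u_d\circ T_t). \tag{3.6}
$$
The next lemma shows that $f_t$ is of class $C^1$ with values in $H^{-1}$, and that its derivative at $0$ is $Du_d\,\zeta+D\zeta^Tu_d$.

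**Lemma 2.** *Let $s\in\{0,1\}$ and $\varphi\in H^s(\mathbb R^d)$. Then $t\mapsto\varphi\circ T_t$ belongs to $C^1(I;H^{s-1}(\Omega))$, and its derivative at $0$ is $D\varphi\,\zeta$.*

*Proof.* For $\varphi\in C_c^\infty(\mathbb R^d)$ the statement is clear, and
$$
\partial_t(\varphi\circ T_t)=(D\varphi\circ T_t)\,\zeta=D(\varphi\circ T_t)\,M^{-1}\zeta .
$$
Composition with $T_t$ is bounded on $L^2(\mathbb R^d)$, uniformly in $t$. So the middle expression is bounded in $L^2$ by $C\|\varphi\|_{H^1(\mathbb R^d)}$, and the last one is bounded in $H^{-1}$ by $C\|\varphi\|_{L^2(\mathbb R^d)}$. Thus the norm of $t\mapsto\varphi\circ T_t$ in the Banach space $C^1(I;H^{s-1})$ is at most $C\|\varphi\|_{H^s(\mathbb R^d)}$. The lemma follows by density. ∎

## 4. Piola material derivative

The Piola material derivatives are
$$
\dot u_P:=\lim_{t\to0}\frac{u^t-u}{t},\qquad \dot w_P:=\lim_{t\to0}\frac{w^t-w}{t}.
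$$
We can now state the main result.

**Theorem 1.** *Let $\Omega$ be bounded and open, $\omega\subset\Omega$ measurable, $u_d\in L^2(\mathbb R^d)$ and $\zeta\in C^2$. For every $t\in I$, the system (3.5) has a unique solution, and $t\mapsto(u^t,w^t)$ belongs to $C^1(I;V\times V)$. In particular, $\dot u_P$ and $\dot w_P$ exist as strong limits in $V$. They form the unique pair in $V\times V$ such that, for all $v\in V$,*
$$
a(\dot u_P,v)+\beta(\chi\dot w_P,v)+\mu\big(D(Ku)-Du\,E,Dv\big)+\beta(\chi D\zeta\,w,v)=-r_1(Kv), \tag{4.7}
$$
$$
\begin{aligned}
a(\dot w_P,v)-(\dot u_P,v)&+\mu\big(D(Kw)-Dw\,E,Dv\big)-(D\zeta\,u,v)\\
&+\big((\operatorname{div}\zeta)u_d+Du_d\,\zeta,v\big)=-r_2(Kv).
\end{aligned} \tag{4.8}
$$

*Proof.* **Step 1: the solution formula.** The form $a_t$ is bounded and symmetric on $V$. Since $a_t(v,v)=\mu\int_{\Omega_t}|D(P_tv)|^2$, it is coercive by Lemma 1 and Poincaré's inequality. The Riesz theorem therefore defines a bounded operator $G:H^{-1}\to V$ by
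$$
a_t(G\varphi,v)=(\varphi,v)\qquad\forall v\in V.
$$
On $L^2$ this operator is self-adjoint, because $(\varphi,G\psi)=a_t(G\varphi,G\psi)$. Put $R:=GH\chi$. Its adjoint in $L^2$ is $R^*=\chi HG$.

Introduce the control $z^t=-\beta\chi w^t\in L^2$ as a third unknown. As $H$ is invertible and commutes with $\chi$, the system (3.5) becomes
$$
u^t=Rz^t,\qquad w^t=G(Hu^t-f_t),\qquad \alpha Hz^t+\chi Hw^t=0 .
$$
Given the first two equations, the third is the normal equation $(\alpha H+R^*HR)z^t=\chi HGf_t$. Its operator is self-adjoint on $L^2$ and bounded below by $\alpha H$, so it is invertible. Hence (3.5) has exactly one solution, namely
$$
\boxed{\,z^t=(\alpha H+R^*HR)^{-1}\chi HGf_t,\qquad u^t=Rz^t,\qquad w^t=G(Hu^t-f_t).\,} \tag{4.9}
$$

**Step 2: differentiability.** Products and inverses of $C^1$ families of bounded operators are $C^1$. By (3.6), the operator $V\to V'$ associated with $a_t$ is $C^1$ in $t$. Hence so are $G:H^{-1}\to V$, $R:L^2\to V$ and $R^*:L^2\to L^2$. By Lemma 2, $f_t$ is $C^1$ in $H^{-1}$. Thus every factor in (4.9) is $C^1$, and so are $z^t\in L^2$ and $u^t,w^t\in V$.

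**Step 3: the linearized system.** By (3.4) and (3.6), we have at $t=0$, for fixed $y,v\in V$,
$$
\begin{aligned}
\partial_ta_t(y,v)&=\mu\big(D(Ky)-Dy\,E,Dv\big)+a(y,Kv),\\
\partial_t(Hy\cdot v)&=D\zeta\,y\cdot v+y\cdot Kv,\\
\partial_t(f_t,v)&=\big((\operatorname{div}\zeta)u_d+Du_d\,\zeta,v\big)+(u_d,Kv).
\end{aligned} \tag{4.10}
$$
Differentiate (3.5). The terms containing $Kv$ add up to $r_1(Kv)$ in the first equation and to $r_2(Kv)$ in the second, which gives (4.7) and (4.8). The difference of two solutions of (4.7)–(4.8) solves (3.5) at $t=0$ with zero datum, so it vanishes by (4.9). ∎

**Remark 1.** The proof in [ANSS] appeals to the coercivity of the coupled form. At $t=0$, its value on the diagonal at $(y,r)\in V\times V$ is $a(y,y)+a(r,r)+\beta(\chi r,y)-(y,r)$. For $r=-y\ne0$ supported in $\omega$, this equals $2a(y,y)-(\beta-1)\|y\|_{L^2}^2$, which is negative for small $\alpha$. Formula (4.9) holds for all $\alpha,\mu>0$.

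**Remark 2.** The equations [ANSS, (4.20), (4.21)] are (4.7) and (4.8), written with $\mu=1$ and with zero right-hand sides. But $Kv$ need not be divergence free, since
$$
\operatorname{div}(Kv)=\operatorname{tr}(D\zeta\,Dv)\qquad\text{for }v\in V. \tag{4.11}
$$
The right-hand sides cannot be dropped. To see this, let $u_d=e_1=\nabla x_1$ near $\overline\Omega$. Then $u_t=w_t=0$ for small $t$, and (4.8) with zero right-hand side would say that $(\operatorname{div}\zeta,v_1)=0$ for all $v\in V$. Take a ball $B\subset\omega$, a divergence free $v\in C_c^\infty(B)$ with $v_1\not\equiv0$, and $\zeta=\nabla v_1$. This field satisfies all the assumptions of [ANSS], yet $(\operatorname{div}\zeta,v_1)=-\|\nabla v_1\|_{L^2}^2\neq0$.

## 5. Shape gradient of the optimal cost

We now compute $d\mathcal J(\Omega)[\zeta]:=\frac{d}{dt}\mathcal J(\Omega_t)|_{t=0}$. The optimal cost is a critical value of the Lagrangian of the control problem, so the classical envelope argument applies. We assume $u_d\in H^1(\mathbb R^d)$, as is implicit in [ANSS], whose formulae contain the gradient and the trace of $u_d$.

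**Theorem 2.** *Under the assumptions of Theorem 1, let $u_d\in H^1(\mathbb R^d)$. Then $t\mapsto\mathcal J(\Omega_t)$ is of class $C^1$, and*
$$
\begin{aligned}
d\mathcal J(\Omega)[\zeta]={}&\frac12\int_\Omega\big(|u-u_d|^2-\beta\chi|w|^2\big)\operatorname{div}\zeta+\mu(Du\,E,Dw)\\
&-(u-u_d,Du_d\,\zeta)-r_1(Kw)-r_2(Ku).
\end{aligned} \tag{5.12}
$$

*Proof.* By Lemma 2 with $s=1$, the function
$$
\mathcal L(t,y,r):=\frac12\int_\Omega g\,\big(|Qy-u_d\circ T_t|^2-\beta\chi|Qr|^2\big)-a_t(y,r)
$$
is $C^1$ on $I\times V\times V$. Since $gQ^TQ=H$ and $gQ^T=M^T$, the system (3.5) says that its partial derivatives in $y$ and $r$ vanish at $(t,u^t,w^t)$. The first equation of (3.5) with $v=w^t$ gives $\mathcal J(\Omega_t)=\mathcal L(t,u^t,w^t)$. By Theorem 1 and the chain rule, $\mathcal J(\Omega_t)$ is $C^1$, and its derivative at $0$ is
$$
\begin{aligned}
\partial_t\mathcal L(0,u,w)={}&\frac12\int_\Omega\big(|u-u_d|^2-\beta\chi|w|^2\big)\operatorname{div}\zeta+(u-u_d,Ku-Du_d\,\zeta)\\
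&-\beta(\chi w,Kw)-a(Ku,w)-a(u,Kw)+\mu(Du\,E,Dw).
\end{aligned}
$$
By (2.2), this is (5.12). ∎

**Remark 3.** The second adjoint system [ANSS, (6.39)] reads
$$
a(\pi,v)-(\varrho,v)=-(u-u_d,v),\qquad a(\varrho,v)+\beta(\chi\pi,v)=-\beta(\chi w,v)\qquad\forall v\in V.
$$
It is solved by $(\pi,\varrho)=(-w,0)$. This solution is unique, because the homogeneous system is (2.1) for the pair $(\varrho,\pi)$ with zero datum. After this substitution, [ANSS, (6.40)] is (5.12) without its last two terms.

The sum of these two terms need not vanish. Take a ball $B\subset\omega$ and a nonzero divergence free $u\in C_c^\infty(B)$. Choose $\zeta\in C_c^\infty(B)$ with $\psi:=\operatorname{tr}(D\zeta\,Du)\not\equiv0$, and put $w=\alpha\mu\Delta u$ and $u_d=u+\mu\Delta w+\nabla\psi$. Then (2.1) holds and $r_1=0$, while (4.11) gives $r_2(Ku)=(\nabla\psi,Ku)=-\|\psi\|_{L^2}^2\ne0$.

For the boundary expression we follow the tensor argument of Laurain and Sturm (2016). The volume terms cancel because interior deformations do not change the cost.

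**Theorem 3.** *Let $\Omega$ be a bounded Lipschitz domain with outer normal $n$. Let $\omega\subset\Omega$ be open, with interface $\Sigma=\Omega\cap\partial\omega$. Assume that $u_d\in H^1(\mathbb R^d)$, that $u,w\in H^2(\Omega)$, and that $\zeta\in C^2$ satisfies $\operatorname{supp}\zeta\cap\Sigma=\emptyset$. Then*
$$
d\mathcal J(\Omega)[\zeta]=\int_\Gamma\Big(\frac12|u_d|^2+\mu\,\partial_nu\cdot\partial_nw\Big)\,\zeta\cdot n . \tag{5.13}
$$

*Proof.* By (2.3) and (4.11), formula (5.12) for an arbitrary $C^2$ field $\eta$ takes the form
$$
d\mathcal J(\Omega)[\eta]=\int_\Omega (S:D\eta+b\cdot\eta),
$$
where $b=-Du_d^T(u-u_d)$ and
$$
S=\Big(\frac12|u-u_d|^2-\frac\beta2\chi|w|^2-\mu\,Du:Dw\Big)\mathbb I+\mu\big(Du^TDw+Dw^TDu\big)-p\,Dw^T-q\,Du^T .
$$

Let $B\subset\Omega\setminus\Sigma$ be a ball and let $\eta\in C_c^\infty(B)$. For small $t$, the map $x\mapsto x+t\eta(x)$ sends $B$ onto itself and fixes all other points. As $B$ lies either inside or outside $\omega$, this map preserves both $\Omega$ and $\omega$. Hence $d\mathcal J(\Omega)[\eta]=0$. This shows that $\operatorname{div}S=b$ in $\Omega\setminus\Sigma$, the divergence being taken by rows.

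Since $u,w\in H^2$, equations (2.2) and (2.3) give $p,q\in H^1$. Since $\zeta$ vanishes near $\Sigma$, the field $\chi\zeta$ is $C^1$ in $\Omega$ with bounded derivatives. Products of two $H^1$ functions belong to $W^{1,1}$. Therefore $S^T\zeta\in W^{1,1}(\Omega)$, and $\operatorname{div}(S^T\zeta)=S:D\zeta+b\cdot\zeta$ in all of $\Omega$. The divergence theorem gives
$$
d\mathcal J(\Omega)[\zeta]=\int_\Gamma (S^T\zeta)\cdot n .
$$

On $\Gamma$ we have $u=w=0$. So the term $\chi|w|^2\zeta$ has zero trace, and $Du=(\partial_nu)\,n^T$, $Dw=(\partial_nw)\,n^T$. In particular $Du^Tn=(\operatorname{div}u)\,n=0$, and likewise $Dw^Tn=0$, which removes the pressures. Finally,
$$
Du:Dw=\partial_nu\cdot\partial_nw,\qquad Du^TDw\,n=Dw^TDu\,n=(\partial_nu\cdot\partial_nw)\,n .
$$
Thus $(S^T\zeta)\cdot n$ is the integrand of (5.13). ∎

In [ANSS] it is also assumed that $\zeta\cdot n=0$ outside the part $\Gamma_\omega$ of $\Gamma$ adjacent to $\omega$. The integral in (5.13) then reduces to $\Gamma_\omega$. Since $(\pi,\varrho)=(-w,0)$ and $u=w=0$ on $\Gamma$, the result is exactly [ANSS, (6.41)].

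## 6. Conclusion

For the unconstrained linear-quadratic Stokes problem and $C^2$ deformations, the differentiability of the optimal solution follows from formula (4.9), because each of its factors is differentiable. The linearized system follows by the product rule. For $u_d\in H^1$, the shape gradient involves only the solution of the original optimality system. The argument relies on the linearity of the normal equation, and it does not cover constraints on the control.
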